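\documentclass[12pt,onecolumn,draftclsnofoot,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\girth}{\operatorname{girth}}
\newcommand{\TL}[1]{\mathcal{T}^{#1}_{LETS}(d;g)}
\newcommand{\TN}[1]{\mathcal{T}^{#1}_{NETS}(d;g)}

\begin{document}

\title{Flipping and Deleting Edges: A Short Proof of the Cage Bounds on the
Minimum Size of Trapping Sets of Variable-Regular LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider all low-density parity-check (LDPC) codes with variable degree $d\ge3$
and girth $g\ge6$. Dehghan and Banihashemi proved that the least weight of an
elementary codeword in this family is the order of a $(d;g/2)$-cage, and they
bounded the smallest leafless elementary trapping sets in several other classes
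by that order plus a constant. We give a short proof of their entire theorem.
The earlier proof calls on the girth monotonicity theorem for cages and builds a
Tanner graph for each class. We replace the monotonicity theorem by one edge
flip, and the constructions that split check nodes by one edge count. The only
result assumed is that cages exist. We also rederive their cage theorem for
non-elementary trapping sets, and add a bound on non-elementary codewords for odd
$d\ge5$, which is exact for $d=5$, $g=6$.
\end{abstract}

\section{Introduction}

The error floor of a low-density parity-check (LDPC) code is governed by small
subgraphs of its Tanner graph called trapping sets. An $(a,b)$ trapping set has
$a$ variable nodes and $b$ check nodes of odd degree, so the case $b=0$ describes
the non-zero codewords. A basic question is how small $a$ can be, over all codes
with variable degree $d$ and girth $g$, when $b$ is prescribed. For lower bounds
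on elementary trapping sets, see, e.g., \cite{AS,Xiong,Zhao}.

A cage is a smallest regular graph of a given degree and girth. Chilappagari
{\em et al.}~\cite{CNVM} used cages to study the trapping sets of bit-flipping
decoders. Dehghan and Banihashemi~\cite{DB} used them to address the question
above. Their main theorem, \cite[Theorem~2]{DB}, concerns leafless elementary
trapping sets (LETSs). It determines the minimum size for $b=0$ and bounds it for
several other values of $b$.

The proof in~\cite{DB} has two ingredients. The upper bounds come from a list of
modifications of a subdivided cage, with separate choices of nodes for the
different values of $b$ and, in one case, of $d$. The lower bound for $b=0$ comes
from the theorem that the order of a cage grows with its girth. That theorem goes
back to Erd\H{o}s and Sachs~\cite{ES} and Sauer~\cite{Sauer}. The shortest proof
we know is that of Fu, Huang and Rodger~\cite{FHR}; see also~\cite{EJJ}. It
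removes one node or two adjacent nodes, according to the parity of the degree,
restores regularity with a matching, and bounds the lengths of the cycles that
use the new edges.

In this paper, we simplify both ingredients and obtain the whole theorem for the
same range of parameters. For the lower bound, no node needs to be removed.
Exchanging the ends of two edges lowers the girth by exactly one, and the reason
is that the old and the new graph coincide after one edge is contracted. This
needs no parity cases, no matching and no minimality assumption. For the upper
bounds, we subdivide one edge of the cage or remove a short path from it. A
single inequality then tells us when some edge can be deleted to raise $b$ by two.

The cage constructions that we start from are those of~\cite{DB}. The exchange of
edges is also known. It is the {\em flip} of Mahlmann and
Schindelhauer~\cite{MS}, called a {\em Whitehead move} for cubic graphs. Grave de
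Peralta and Kolpakov~\cite{GK} use it to shorten a chosen cycle, and discuss its
relation to edge contraction. What we add is its use to control the girth
exactly, which we have not found in the literature, together with the edge count.

Section~\ref{sec:pre} fixes the terminology. Section~\ref{sec:main} proves three
short lemmas and the theorem on LETSs. It then treats non-elementary trapping
sets (NETSs), covering \cite[Theorem~4]{DB} and one further bound.
Section~\ref{sec:con} concludes the paper.

\section{Preliminaries}\label{sec:pre}

\subsection{Definitions and Notations}

Throughout, $d\ge3$ is the variable degree and $g=2k\ge6$ is the girth of the
Tanner graph. Graphs are finite, non-empty and simple, except that contraction
may create parallel edges. The girth is the length of a shortest cycle, and two
parallel edges count as a cycle of length two. We write $H/e$ for the graph
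obtained from $H$ by deleting the edge $e$ and merging its ends, all other edges
being kept.

Let $S$ be a non-empty set of variable nodes in a Tanner graph, and consider the
subgraph formed by the edges at $S$. The set $S$ is an $(a,b)$ {\em trapping set}
if $|S|=a$ and this subgraph has $b$ check nodes of odd degree. It is {\em
elementary} if no check node of the subgraph has degree above two, and is a {\em
NETS} otherwise. An elementary trapping set is a {\em LETS} if each of its
variable nodes has at least two neighbors of degree two in the subgraph. The
least size of a LETS with a given $b$, over all Tanner graphs with variable
degree $d$ and girth $g$, is denoted by $\TL{b}$. We define $\TN{b}$ in the same
way. These are the definitions of~\cite{DB}. They do not require connectivity,
and they place no condition on the check degrees of the code.

\subsection{Background on cages}

A $(d;k)$-{\em cage} is a $d$-regular graph of girth exactly $k$ with the least
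possible number $n(d;k)$ of nodes. Sachs~\cite{Sachs} proved that $d$-regular
graphs of girth $k$ exist for all $d,k\ge3$, so $n(d;k)$ is defined. Our proofs
use no other result from the literature. Counting the nodes within distance one
or two of a fixed node gives
\begin{equation}\label{eq:small}
n(d;k)\ge d+1,\qquad\text{and}\qquad n(3;k)\ge10\ \text{ for } k\ge5.
\end{equation}

\subsection{Structures and normal graphs}

A {\em structure} is a Tanner graph with variable degree $d$, no isolated check
node, and no cycle shorter than $g$. The subgraph of a trapping set is a
structure. Conversely, each structure is the subgraph of a trapping set in a
Tanner graph of girth exactly $g$: add to it a disjoint $(d;k)$-cage with every
edge subdivided by a check node. It is therefore enough to consider structures.

Call a pair $(a,b)$ {\em realizable} if there is a graph $H$ with $a$ nodes,
girth at least $k$, all degrees between $2$ and $d$, and
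\[
b=\sum_{v\in V(H)}\bigl(d-\deg v\bigr)=da-2|E(H)|.
\]
Subdivide each edge of such an $H$ by a check node, and attach $d-\deg v$ check
nodes of degree one to each node $v$. Cycle lengths double, so the result is an
$(a,b)$ LETS structure. Reversing these steps turns any $(a,b)$ LETS structure
into such an $H$, which is its usual {\em normal graph}; see~\cite{DB}. Hence
\begin{equation}\label{eq:dict}
\TL{b}=\min\{a:\ (a,b)\text{ is realizable}\}.
\end{equation}

\section{From Flips and Deletions to Trapping Sets: Derivation of the Bounds}
\label{sec:main}

We use two operations, neither of which changes the set of nodes. The first
lowers the girth and keeps the degrees. It rests on the following standard
observation.

\begin{lem}\label{lem:contract}
If $uv$ is an edge of a graph $H$ that contains a cycle, then
\[
\girth(H)-1\le\girth(H/uv)\le\girth(H).
\]
\end{lem}

\begin{proof}
The edges of a cycle of $H/uv$ form in $H$ either a cycle, or a $u$--$v$ path
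that the edge $uv$ closes to a cycle. This gives the first inequality. A shortest
cycle of $H$ has no chord, so it uses $uv$ or misses one of $u,v$. In either case
it remains a cycle in $H/uv$, and it does not get longer.
\end{proof}

\begin{lem}[Flip]\label{lem:flip}
If $H$ is $d$-regular with girth $h\ge4$, then some $d$-regular graph on the same
nodes has girth exactly $h-1$.
\end{lem}

\begin{proof}
Let $x,u,v$ be consecutive nodes of an $h$-cycle $C$. As $C$ has no chord and
$d\ge3$, the node $v$ has a neighbor $y$ outside $C$. Put
\[
H'=H-\{xu,\,vy\}+\{xv,\,uy\}.
\]
Since $H$ has no triangle, the two added edges are new, so $H'$ is simple and
$d$-regular. It contains the $(h-1)$-cycle $C-u+xv$. Moreover $H'/uv=H/uv$, so
Lemma~\ref{lem:contract} gives
\[
\girth(H')\ge\girth(H'/uv)=\girth(H/uv)\ge h-1.\qedhere
\]
\end{proof}

The second operation raises $b$.

\begin{lem}[Deletion]\label{lem:delete}
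If $(a,b)$ is realizable and $(d+2)b<d(d-2)a$, then $(a,b+2)$ is realizable.
\end{lem}

\begin{proof}
Let $H$ realize $(a,b)$. Each node of degree two contributes $d-2$ to $b$, so at
most $2b/(d-2)$ edges meet such a node. The hypothesis says precisely that this
number is less than $|E(H)|=(da-b)/2$. Thus some edge has both ends of degree at
least three. Delete it.
\end{proof}

\subsection{Leafless elementary trapping sets (LETSs)}

The following is \cite[Theorem~2]{DB}, with its parts labeled as they are there.

\begin{theo}\label{th:lets}
Let $d\ge3$, $g=2k\ge6$ and $n=n(d;k)$.
\begin{itemize}
\item[(i)] (a) $\TL{0}=n$; (b) $\TL{d-2}\le n+1$; (c) $\TL{d}\le n-1$; and
(d) $\TL{b}\le n$ for every even $b$ with $0\le b<d+2$.
\item[(ii)] If $g\ge8$, then $\TL{2(d-1)}\le n-2$.
\item[(iii)] If $d\ge4$, or if $d=3$ and $g\ge10$, then $\TL{d+2}\le n-1$.
\end{itemize}
\end{theo}

\begin{proof}
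We use (\ref{eq:dict}). A $(d;k)$-cage $G$ realizes $(n,0)$. Any graph realizing
$(a,0)$ is $d$-regular with girth at least $k$. Repeated use of
Lemma~\ref{lem:flip} makes its girth exactly $k$, so $a\ge n$. This proves
$(i)(a)$.

Subdividing one edge of $G$ realizes $(n+1,d-2)$, which proves $(i)(b)$.

Next, remove from $G$ the $t$ nodes of a path, where $t\in\{1,2\}$ and $t\le k-2$.
No other node has two neighbors on the path, since this would close a cycle of
length at most $t+1<k$. All remaining degrees are thus at least $d-1\ge2$. There
are $td-2(t-1)$ edges leaving the path, so we have realized
$(n-t,\,t(d-2)+2)$. The cases $t=1$ and $t=2$ are $(i)(c)$ and $(ii)$.

The other two parts follow from Lemma~\ref{lem:delete} and (\ref{eq:small}). For
$(i)(d)$, apply the lemma repeatedly, starting at $(n,0)$. Each step needed
starts from some $b\le d-1$, and
\[
(d+2)(d-1)<d(d+1)\le d(d-2)n.
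\]
For $(iii)$, apply it once to $(n-1,d)$. This requires $(d-2)(n-1)>d+2$. The left
side is at least $2d$ if $d\ge4$, and at least $9$ if $d=3$ and $k\ge5$, so the
requirement holds.
\end{proof}

\begin{rem}
A $(d;k+1)$-cage realizes $(n(d;k+1),0)$. Part $(i)(a)$ therefore implies
$n(d;k)\le n(d;k+1)$, so every proof of the theorem must establish this
inequality or cite it. Lemma~\ref{lem:flip} establishes it. The strict inequality
of~\cite{Sauer,FHR} is not needed, and we do not reprove it.
\end{rem}

\begin{rem}
The proof gives more than the statement. Iterating Lemma~\ref{lem:delete} from
$(n,0)$ shows that $\TL{b}\le n$ for every even $b$ with
$0\le b<2+d(d-2)n/(d+2)$. This range grows with the size of the cage, whereas the
range in $(i)(d)$ does not. We make no claim that the bound is tight on it.
\end{rem}

\begin{ex}
For $d=3$ and $g=10$, the cage is the Petersen graph. It gives the pairs $(10,0)$,
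$(11,1)$, $(9,3)$ and $(8,4)$. The condition of Lemma~\ref{lem:delete} reads
$5b<3a$. It yields the remaining classes $(10,2)$, $(10,4)$ and $(9,5)$ of
Theorem~\ref{th:lets}, and also, for instance, $(10,6)$, $(9,7)$ and $(8,6)$.
\end{ex}

\subsection{Non-elementary trapping sets (NETSs)}

Parts $(i)$--$(iii)$ of the next theorem are \cite[Theorem~4]{DB}. We obtain
essentially the structures used there, from one common construction. Part $(iv)$
is an addition.

\begin{theo}\label{th:nets}
Let $d\ge3$, $g=2k\ge6$ and $n_j=n(d;k+j)$.
\begin{itemize}
\item[(i)] (a) $\TN{0}\le2n_0$; and (b) $\TN{0}\le n_2-2$.
\item[(ii)] If $0\le b\le d-2$ and $b\equiv d\pmod 2$, then $\TN{b}\le n_1-1$.
\item[(iii)] (a) $\TN{2(d-1)}\le n_0+2$; (b) $\TN{d}\le n_0+1$;
(c) $\TN{d+2}\le n_0+1$; and (d) if $d$ is odd, $\TN{d-1}\le n_1$.
\item[(iv)] If $d\ge5$ is odd, then $\TN{0}\le n_1-2$.
\end{itemize}
\end{theo}

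\begin{proof}
Let $W$ be a set of pairwise non-adjacent nodes in a graph $H$ whose other nodes
have degree $d$. Form $F(H,W)$ by subdividing each edge that has no end in $W$.
The new nodes and the nodes of $W$ are its check nodes. A cycle of $H$ with $m$
nodes outside $W$ becomes a cycle of length $2m$. Thus $F(H,W)$ is a structure
whenever every cycle of $H$ has at least $k$ nodes outside $W$.

Let $G_j$ be a $(d;k+j)$-cage and let $w$ be a node of $G_1$. Then
$F_0=F(G_0,\emptyset)$ and $F_1=F(G_1,\{w\})$ are structures, with $n_0$ and
$n_1-1$ variable nodes. Their check nodes have degree two, except for $w$, which
has degree $d$.

Two further operations create no cycle. To {\em detach} an edge from a check node
is to move that end of the edge to a new check node. To {\em attach} at a check
node $c$ is to add a variable node joined to $c$ and to $d-1$ new check nodes.

$(i)$ For $(a)$, take two copies of $F_0$ and identify a check node of one with a
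check node of the other. This gives a check node of degree four and creates no
cycle. For $(b)$, contract an edge $e$ of $G_2$ to a node $z$, of degree
$2d-2\ge4$. By Lemma~\ref{lem:contract}, $G_2/e$ has girth at least $k+1$. So
$F(G_2/e,\{z\})$ is an $(n_2-2,0)$ NETS structure.

$(ii)$ If $b=0$, then $d\ge4$ is even, and $F_1$ is the required structure.
Otherwise, detach $b-1$ edges from $w$, leaving it with the odd degree
$d-b+1\ge3$.

$(iii)$ Attaching at a check node $c$ of $F_0$ gives an $(n_0+1,d)$ NETS
structure, which proves $(b)$. From this structure, attaching at $c$ again proves
$(a)$, while detaching an edge from a check node of degree two proves $(c)$.
Attaching at $w$ in $F_1$ makes the degree of $w$ even when $d$ is odd, and
proves $(d)$.

$(iv)$ Take $F(G_1-uv,\{u,v\})$ for an edge $uv$ of $G_1$. The check nodes $u$
and $v$ have the even degree $d-1\ge4$. A cycle of $G_1-uv$ through at most one
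of them has at least $k$ other nodes. A cycle through both consists of two
$u$--$v$ paths, each of length at least $k$, so it has at least $2k-2\ge k$ other
nodes. We thus have an $(n_1-2,0)$ NETS structure.
\end{proof}

Table~\ref{tab} evaluates part $(iv)$ for $d=5$, using the known values
$n(5;4)=10$, $n(5;6)=42$ and $n(5;8)=170$~\cite{EJ}. The three girths shown are
those for which the bounds on $\mathcal{T}^{0}_{NETS}(5;g)$ tabulated
in~\cite{DB} leave a gap. The gap narrows in each case, and it closes for $g=6$:
$\mathcal{T}^{0}_{NETS}(5;6)=8$.

\begin{table}[ht]
\caption{Part $(iv)$ of Theorem~\ref{th:nets} and earlier bounds on
$\mathcal{T}^{0}_{NETS}(5;g)$}
\label{tab}
\centering
\begin{tabular}{|l||c|c|c|}
\hline
 & $g=6$ & $g=10$ & $g=14$\\
\hline\hline
Lower bound listed in~\cite{DB} & 8 & 36 & 148\\
\hline
Upper bound listed in~\cite{DB} & 12 & 60 & 304\\
\hline
Upper bound of Theorem~\ref{th:nets}$(iv)$ & 8 & 40 & 168\\
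\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}

For $d\ge3$ and $g\ge6$, we proved the theorem of Dehghan and Banihashemi on the
smallest LETSs assuming only that cages exist. A flip lowers the girth of a
regular graph by exactly one without changing its order, and this determines the
least weight of an elementary codeword. The upper bounds follow from subdividing
an edge of a cage, removing a short path, and counting edges. For NETSs, treating
selected nodes of a cage as check nodes led to the earlier cage bounds, and to an
additional bound on non-elementary codewords for odd $d\ge5$.

\end{document}
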